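# Disjoint Reasons and the Hardness of Symbolic Interpretability Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The logic FOIL specifies interpretability queries by quantifying over the partial inputs of a Boolean classifier. Arenas, Baez, Barceló, Pérez and Subercaseaux proved that some fixed FOIL query is NP-hard to evaluate over decision trees and ordered binary decision diagrams. We give a simpler proof. Our query asks whether a negative decision has two disjoint sufficient reasons. When the positive instances are the incidence vectors of a family of sets, this question is exactly Set Splitting. The reduction needs no gadgets, auxiliary features or case analysis, and it applies even to models given as a list of their positive instances. We also revisit the two tractability theorems that accompany the original result: one has a short proof by automata, and the other fails as stated unless P = NP.

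## 1 Introduction

**Context.** A declarative language lets one study many questions about a classifier at once. Arenas et al. [1] proposed such a language, FOIL, and studied it over decision trees and ordered binary decision diagrams (OBDDs). Although these models have a reputation for being easy to interpret, Theorem 1 of [1] shows that a fixed query with one free variable can be NP-hard over both.

The proof in [1] starts from 3-SAT. It adds a selector feature and a small tree for every clause, and joins these trees along a path. It then defines Hamming adjacency in the logic, so that the query can inspect the clauses by flipping one selector at a time. A second reduction [1, Proposition 3], for a query with three free variables, also uses selectors and clause trees. Later work obtains hardness for every level of the polynomial hierarchy [2, 3], by way of quantified Boolean formulas over decision trees.

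**Our proposal.** We use a tree that merely stores a list of instances. Sufficient reasons are known to correspond to hitting sets [9], and this correspondence has been used to encode set families as decision trees [5, 8, 12]. The closest work is that of Ordyniak et al. [12], who build a tree from a list of examples and reduce from Hitting Set to show that *small* sufficient reasons are hard to find. The encoding we use is therefore not new.

That reduction does not transfer directly to FOIL, which cannot say that a sufficient reason has minimum size [2, Theorem 1]. Our observation is that size can be replaced by *disjointness*. Disjointness is immediate to express in FOIL, and asking for two disjoint hitting sets is already NP-hard.

**Theoretical contributions.** Sections 3 and 4 prove Theorem 1 of [1] in full. Section 5, which is independent of that proof, discusses the other two theorems of [1]. None of our proofs uses a result of [1].

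## 2 A Logic over Partial Instances

**Background.** We follow the definitions of [1]. Let $[n]=\{1,\dots,n\}$, with $n\ge 1$. The elements of $\{0,1\}^n$ are *instances*, and those of $\{0,1,\bot\}^n$ are *partial instances*. We write $\mathbf e\subseteq\mathbf e'$, and say that $\mathbf e$ is *subsumed* by $\mathbf e'$, when $\mathbf e[i]\in\{\bot,\mathbf e'[i]\}$ for all $i$. If $\mathbf e'$ is also an instance, it is a *completion* of $\mathbf e$.

For $A\subseteq[n]$ we use two pieces of notation:

- $\chi_A$ is the instance with $1$ on $A$ and $0$ elsewhere;
- $\mathbf 0_A$ is the partial instance with $0$ on $A$ and $\bot$ elsewhere.

**Models.** A *model* represents a function $\mathcal M:\{0,1\}^n\to\{0,1\}$. The instances mapped to $1$ are *positive*, and the others are *negative*.

A *binary decision diagram* is a rooted acyclic graph whose leaves are labeled **true** or **false**. Each internal node tests a feature in $[n]$ and has a $0$-edge and a $1$-edge. An instance is positive when following its values from the root leads to **true**. The class $\mathsf{OBDD}$ consists of the diagrams whose paths all test features in strictly increasing order, for some linear order on $[n]$. The class $\mathsf{DTree}$ consists of the tree-shaped diagrams in which no path repeats a feature.

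**The logic FOIL.** Formulas of FOIL are first-order formulas, with equality, in the symbols $\subseteq$ and $\mathrm{Pos}$. Over a model $\mathcal M$ with $n$ features, variables range over $\{0,1,\bot\}^n$, the symbol $\subseteq$ denotes subsumption, and $\mathrm{Pos}$ holds exactly for the positive instances. In particular, $\mathrm{Pos}$ fails for every tuple containing $\bot$.

**Evaluation problem.** Fix a formula $\varphi(x_1,\dots,x_\ell)$ and a class $\mathcal C$ of models. The problem $\mathrm{Eval}(\varphi,\mathcal C)$ receives $\mathcal M\in\mathcal C$ and partial instances $\mathbf e_1,\dots,\mathbf e_\ell$, and asks whether $\mathcal M\models\varphi(\mathbf e_1,\dots,\mathbf e_\ell)$.

## 3 Expressing Disjoint Reasons in the Logic

**Sufficient reasons.** The formula

$$\mathrm{AllNeg}(y)\;=\;\forall u\,\big(y\subseteq u\to\neg\mathrm{Pos}(u)\big)$$

says that $y$ has no positive completion. A *sufficient reason* for a negative instance $x$ is a partial instance $y\subseteq x$ with this property.

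**Disjointness.** The formula

$$\mathrm{Disj}(y,z)\;=\;\forall u\,\forall v\,\big((u\subseteq y\wedge u\subseteq z)\to u\subseteq v\big)$$

says that only the least element $(\bot,\dots,\bot)$ is subsumed by both $y$ and $z$.

**The query.** Define

$$\psi(x)\;=\;\exists y\,\exists z\,\big(y\subseteq x\wedge z\subseteq x\wedge\mathrm{AllNeg}(y)\wedge\mathrm{AllNeg}(z)\wedge\mathrm{Disj}(y,z)\big).$$

For a rejected loan application $x$, the query asks whether the rejection can be justified in two ways that share no feature.

## 4 Hardness of Evaluation

**Theorem 1** (cf. [1, Theorem 1]). *The FOIL query $\psi(x)$ has an NP-hard evaluation problem over $\mathsf{DTree}\cap\mathsf{OBDD}$, and hence over each of $\mathsf{DTree}$ and $\mathsf{OBDD}$.*

A set *hits* a family $\mathcal F$ if it meets every member of $\mathcal F$. We reduce from the following problem.

> **Problem:** Set Splitting
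>
> **Input:** A family $\mathcal F$ of subsets of $[n]$, given by the vectors $\chi_S$ for $S\in\mathcal F$
>
> **Output:** Yes if there are two disjoint subsets of $[n]$ that both hit $\mathcal F$, and No otherwise

Supersets of hitting sets are hitting sets, so one may equivalently require the two sets to partition $[n]$. This is the classical NP-complete problem also known as hypergraph 2-coloring [10], [7, SP4]. Appendix A recalls its short reduction from SAT.

*Proof of Theorem 1.* Given $\mathcal F$, let $\mathcal T$ be the prefix tree of the vectors $\chi_S$ with $S\in\mathcal F$. It reads the features in the order $1,\dots,n$, answers **false** as soon as the bits read are not a prefix of any of these vectors, and answers **true** once it has read one of them entirely. This is an ordered decision tree with at most $n|\mathcal F|$ internal nodes, and it is built in polynomial time. Its positive instances are exactly the vectors $\chi_S$ with $S\in\mathcal F$.

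The partial instances subsumed by $(0,\dots,0)$ are exactly the $\mathbf 0_A$ with $A\subseteq[n]$, and

$$\mathbf 0_A\subseteq\chi_S\iff A\cap S=\emptyset .$$

Hence $\mathrm{AllNeg}(\mathbf 0_A)$ holds if and only if $A$ hits $\mathcal F$. The partial instances subsumed by both $\mathbf 0_A$ and $\mathbf 0_B$ are the $\mathbf 0_C$ with $C\subseteq A\cap B$, so $\mathrm{Disj}(\mathbf 0_A,\mathbf 0_B)$ holds if and only if $A\cap B=\emptyset$. Therefore

$$\mathcal T\models\psi\big((0,\dots,0)\big)\iff\mathcal F\text{ has two disjoint hitting sets.}\qquad\blacksquare$$

The features of the model are the points of the input, and its positive instances are the sets of the input. Correctness does not depend on the shape of the tree, so the same argument gives more.

**Corollary 1.** *Suppose that, from any list of instances, one can build in polynomial time a model in $\mathcal C$ whose positive instances are exactly those listed. Then $\mathrm{Eval}(\psi,\mathcal C)$ is NP-hard. In particular, this holds when the model is the list itself.*

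The query used for Theorem 1 in [1] cannot give this corollary unless P = NP. It asks for a positive completion whose Hamming neighbors are all positive, and on a list this is decided by checking each entry and its $n$ neighbors. Our proof thus changes the witness to the theorem. It does not address that particular query or its two-variable form.

## 5 The Tractable Restrictions Revisited

Two further theorems in [1] seek tractability, one by restricting the queries and the other by restricting the models. The proofs for this section are in the appendix.

### 5.1 The extended existential fragment

Let $\mathrm{Full}(x)$ say that $x$ is an instance, and let $\mathrm{AllPos}(x)$ say that all completions of $x$ are positive. The fragment $\exists\mathrm{FOIL}^+$ consists of the existential formulas over $\mathrm{Pos}$, $\subseteq$, $\mathrm{Full}$, $\mathrm{AllPos}$ and $\mathrm{AllNeg}$. Put $\mathrm{Cons}(x,y)=\exists w\,(x\subseteq w\wedge y\subseteq w)$ and

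$$\mathrm{PartialAllPos}(x,y,z)=\exists u\,\big(x\subseteq u\wedge\mathrm{AllPos}(u)\wedge\mathrm{Cons}(u,y)\wedge\mathrm{Cons}(u,z)\big).$$

The query $\mathrm{PartialAllNeg}$ has $\mathrm{AllNeg}$ in place of $\mathrm{AllPos}$.

Theorem 2 of [1] asserts that, for every class of models, tractability of these two queries implies tractability of all queries in $\exists\mathrm{FOIL}^+$. Set Splitting shows that this implication fails unless P = NP. The obstacle is that two witnesses can each be easy to find while a consistent pair of them is hard to find.

**Proposition 1.** *There is a class $\mathcal C$ of CNF formulas over which $\mathrm{PartialAllPos}$ and $\mathrm{PartialAllNeg}$ can be evaluated in polynomial time, while $\mathrm{Eval}(\theta,\mathcal C)$ is NP-hard for the $\exists\mathrm{FOIL}^+$ query*

$$\theta(y,z)=\exists u\,\exists v\,\big(\mathrm{AllPos}(u)\wedge\mathrm{AllPos}(v)\wedge\mathrm{Cons}(u,y)\wedge\mathrm{Cons}(v,z)\wedge\mathrm{Cons}(u,v)\big).$$

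This does not refute the result on perceptrons that [1] derives from its Theorem 2, although that result then needs a separate argument.

### 5.2 Diagrams of bounded width

Let $k\text{-}\mathsf{COBDD}$ be the class of OBDDs in which every root-to-leaf path tests all features and each feature labels at most $k$ nodes.

**Theorem 2** ([1, Theorem 3]). *For each fixed $k\ge1$ and each fixed FOIL formula $\varphi$, the problem $\mathrm{Eval}(\varphi,k\text{-}\mathsf{COBDD})$ is in P.*

The proof in [1] builds ternary diagrams over interleaved copies of the features and tracks their widths. This bookkeeping disappears if each layer of the OBDD is treated as a letter, because a single finite automaton then evaluates $\varphi$ on all inputs. We claim no novelty for the method. It is Büchi's translation of formulas into automata [4], which de Melo and de Oliveira Oliveira [11] developed for general structures presented by diagrams of bounded width.

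## 6 Final Remarks and Future Work

Compiling a classifier into a more explicit representation is a standard way to make queries tractable [6]. Corollary 1 shows that, for unrestricted FOIL, even listing all positive instances does not suffice unless P = NP. The reason is that quantifying over the partial instances below a fixed instance already amounts to quantifying over sets of features.

Proposition 1 suggests a question that we have not settled: is there some other finite set of queries whose tractability implies that of $\exists\mathrm{FOIL}^+$, and is implied by it, over every class of models?

# Appendix

**Organization.** Appendix A recalls the textbook hardness proof for Set Splitting, so that Theorem 1 rests only on the NP-hardness of SAT. Appendices B and C prove the two statements of Section 5.

## A Proof that Set Splitting is NP-hard

Given a CNF formula, take as points the literals $p,\neg p$ of each variable $p$, together with a new point $*$. Let $\mathcal F$ consist of the pairs $\{p,\neg p\}$ and the sets $C\cup\{*\}$, one for each clause $C$.

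Given a satisfying assignment, its set of true literals and the complement of that set both hit $\mathcal F$. Conversely, let $A,B$ be disjoint hitting sets, named so that $*\notin A$. Each contains exactly one literal from every pair. Thus $A$ is the set of true literals of an assignment, and it meets every clause. ∎

## B Proof of Proposition 1

For a family $\mathcal F$ of subsets of $[n]$, consider the following CNF with features $s,t,a_1,\dots,a_n$:

$$\mathcal M_{\mathcal F}=(\neg s\vee\neg t)\wedge\bigwedge_{S\in\mathcal F}\Big[\Big(\neg s\vee\bigvee_{i\in S}a_i\Big)\wedge\Big(\neg t\vee\bigvee_{i\in S}\neg a_i\Big)\Big].$$

Let $\mathcal C$ be the class of these formulas. They behave as follows.

| $(s,t)$ | $(s,t,\chi_A)$ is positive | dependence on $a_1,\dots,a_n$ |
|---|---|---|
| $(0,0)$ | always | constant |
| $(1,0)$ | iff $A$ hits $\mathcal F$ | nondecreasing |
| $(0,1)$ | iff $[n]\setminus A$ hits $\mathcal F$ | nonincreasing |
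| $(1,1)$ | never | constant |

**The two queries are tractable.** Given $x,y,z$ and a class $c\in\{0,1\}$, we seek $u$ satisfying $x\subseteq u$, $\mathrm{Cons}(u,y)$ and $\mathrm{Cons}(u,z)$, all of whose completions have class $c$. The first three conditions act coordinatewise: they say that $u[j]\in D_j$ for easily computed sets $D_j\subseteq\{0,1,\bot\}$. Reject if some $D_j$ is empty.

Try each allowed choice of $(u[1],u[2])$. The choice $(\bot,\bot)$ fails, since it can be completed to both $(0,0)$ and $(1,1)$. Every other choice excludes at least one of $(1,0)$ and $(0,1)$. By the table, there is then a bit $b$ such that, for all completions $(s,t)$ of this choice, changing any $a_i$ to $b$ preserves class $c$.

Consequently, all completions of $u$ have class $c$ if and only if those that fill every undefined $a_i$ with $1-b$ do. There are at most two such completions, and they have $a_i=b$ exactly where $u$ does. It is therefore optimal, for each $j\ge3$, to take $u[j]=b$ if $b\in D_j$, and any element of $D_j$ otherwise. A constant number of evaluations of $\mathcal M_{\mathcal F}$ now decides the query.

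**The query $\theta$ is hard.** Let $y=(1,\bot,\bot,\dots,\bot)$ and $z=(\bot,1,\bot,\dots,\bot)$. If $A$ and $[n]\setminus A$ both hit $\mathcal F$, then $u=(\bot,0,\chi_A)$ and $v=(0,\bot,\chi_A)$ witness $\theta(y,z)$.

Conversely, let $u,v$ be witnesses, and let $(s,t,\chi_A)$ be a common completion. By $\mathrm{Cons}(u,y)$ we have $u[1]\ne0$, so $(1,t,\chi_A)$ also completes $u$. This instance is positive, so $A$ hits $\mathcal F$. In the same way $(s,1,\chi_A)$ completes $v$, so $[n]\setminus A$ hits $\mathcal F$. Thus $\mathcal M_{\mathcal F}\models\theta(y,z)$ exactly when $\mathcal F$ is a Yes input of Set Splitting. ∎

## C Proof of Theorem 2

Let $Q=\{0,\dots,k\}$, and let $\Gamma$ be the finite set of all maps $Q\times\{0,1\}\to Q$. Every nonempty word $\delta=\delta_1\cdots\delta_n$ over $\Gamma$ defines a model $\mathcal M_\delta$. On an instance $\mathbf e$, put $q_0=0$ and $q_i=\delta_i(q_{i-1},\mathbf e[i])$, and declare $\mathbf e$ positive if $q_n=1$.

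A diagram in $k\text{-}\mathsf{COBDD}$ is converted to this form in polynomial time. Read its feature order from any root-to-leaf path, and rename the features, also in the given partial instances, so that the order is $1,\dots,n$. Number the nodes testing each feature by distinct elements of $Q$, giving the root number $0$. Number the leaves by their truth values. The edges leaving the nodes that test feature $i$ then define $\delta_i$, with arbitrary values on unused numbers.

Encode $(\mathcal M_\delta,\mathbf e_1,\dots,\mathbf e_\ell)$ as the word whose $i$-th letter is $(\delta_i,\mathbf e_1[i],\dots,\mathbf e_\ell[i])$. Every nonempty word over $\Gamma\times\{0,1,\bot\}^\ell$ encodes such a tuple.

**Claim.** *For every formula $\varphi$ with free variables among $x_1,\dots,x_\ell$, the words encoding tuples with $\mathcal M_\delta\models\varphi(\mathbf e_1,\dots,\mathbf e_\ell)$ form a regular language.*

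We use induction on $\varphi$, written with $\neg$, $\wedge$ and $\exists$.

- The atoms $x_i=x_j$ and $x_i\subseteq x_j$ are checked letter by letter.
- For $\mathrm{Pos}(x_j)$, an automaton maintains $q_i$, enters a rejecting sink if $\mathbf e_j[i]=\bot$, and accepts in state $1$.
- Negation and conjunction correspond to complement (among nonempty words) and intersection.
- For $\exists x_{\ell+1}\,\varphi'$, a nondeterministic automaton guesses the last component of each letter while running the automaton for $\varphi'$.

This proves the claim. A deterministic automaton for the language depends only on $\varphi$ and $k$. Running it on the $n$ letters of the encoded input decides $\mathrm{Eval}(\varphi,k\text{-}\mathsf{COBDD})$. ∎
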